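# THE EXACT STEP SIZE CONDITION FOR THE MANN TYPE RESOLVENT ITERATION IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n$, with $\sup_n\alpha_n<1$, for accretive operators that have a zero and satisfy the usual range condition. First, we show that $\|x_n-J_rx_n\|\to0$ for all such operators in all Banach spaces if and only if $(1+\alpha_nr_n)^2=o(r_1^2+\dots+r_n^2)$, and we give an explicit rate. Next, we prove that this condition yields weak convergence in reflexive spaces with Opial's condition. It cannot be replaced by $\inf_n r_n>0$, even in a renorming of $\ell^2$, although it can when the norm is also uniformly Gâteaux differentiable. Finally, strong convergence on all compact convex sets is shown to be equivalent to $\sum r_n^2=\infty$.

*2020 Mathematics Subject Classification.* 47H06, 47H09, 47J25.

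*Key words and phrases.* Accretive operator, resolvent, Mann type iteration, asymptotic regularity, Opial's condition.

## 1. Introduction

Let $E$ be a real Banach space. An operator $A:D(A)\subset E\to2^E$ is *accretive* if
$$\|x-y\|\le\|x-y+t(u-v)\|\qquad(u\in Ax,\ v\in Ay,\ t>0).$$
It is *m-accretive* if in addition $R(I+rA)=E$ for all $r>0$. Write $J_r=(I+rA)^{-1}$. Throughout the paper we assume that $A$ is accretive, that $A^{-1}0\ne\emptyset$, and that $K$ is a closed convex set with
$$\overline{D(A)}\subset K\subset\bigcap_{r>0}R(I+rA).$$
Given $x_1\in K$, $\alpha_n\in[0,1)$ and $r_n>0$, we consider
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n,\qquad n\ge1.\tag{1.1}$$
We call $\{x_n\}$ *asymptotically regular* if $\|x_n-J_rx_n\|\to0$ for each $r>0$.

For $\alpha_n=0$, this is the proximal point algorithm, whose weak convergence in Hilbert spaces under $\sum r_n^2=\infty$ is due to Brézis and Lions [3]. Kamimura and Takahashi [8] proved that (1.1) converges weakly for m-accretive $A$ when $\limsup\alpha_n<1$ and $\liminf r_n>0$, provided that $E$ is uniformly convex and either satisfies Opial's condition or has a Fréchet differentiable norm. See also [6], and [10] for compact domains. Wang and Song [15] dispensed with uniform convexity under either of the conditions

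(a) $\alpha_n\to0$ and $r_n\to\infty$;

(b) $0<\liminf\alpha_n\le\limsup\alpha_n<1$, $\liminf r_n>0$ and $r_n/r_{n+1}\to1$.

They obtained asymptotic regularity in every Banach space, weak convergence in reflexive spaces with Opial's condition, and strong convergence for compact $K$.

The ratio condition in (b) enters their proof through Suzuki's lemma [13], and it excludes even $r_n=1,2,1,2,\dots$. Is it only a feature of that proof, or does the loss of uniform convexity force a restriction on the step sizes? If it does, what is the restriction?

Assume $\sup\alpha_n<1$, as both (a) and (b) do, and put $\sigma_n=(r_1^2+\dots+r_n^2)^{1/2}$. We prove that asymptotic regularity holds for all operators in all Banach spaces exactly when
$$\lim_{n\to\infty}\frac{1+\alpha_nr_n}{\sigma_n}=0.\tag{F}$$
For constant $\alpha_n\in(0,1)$, this says that $\sigma_n\to\infty$ and $r_n/\sigma_n\to0$, which is Feller's condition from the central limit theorem. Both (a) and (b) imply (F). So does every bounded sequence $\{r_n\}$ with $\sum r_n^2=\infty$. On the other hand, (F) fails for $\alpha_n=1/2$, $r_n=2^n$. The obstruction is therefore the presence of steps which are too long compared with all preceding ones.

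Such steps can also destroy weak convergence. We construct a space isomorphic to $\ell^2$, with Opial's condition, in which (1.1) fails to converge weakly with $\alpha_n=1/2$ and $r_n\ge1$. Hence the ratio condition cannot simply be deleted from [15, Theorem 3.2], and uniform convexity cannot be weakened to superreflexivity in the Opial case of the Kamimura–Takahashi theorem. For compact $K$, in contrast, the exact condition is $\sum r_n^2=\infty$.

The closest quantitative results known to us concern a single nonexpansive mapping. They are the estimates of Baillon and Bruck [1] and of Cominetti, Soto and Vaisman [4]; see also [12] for firmly nonexpansive mappings. The extension to varying mappings in [2, Section 4.3] requires uniform convergence of the mappings, so it does not cover general resolvent parameters. We borrow from [1, 4] the representation of the iterates as averages and the idea of bounding their mutual distances recursively. Our recursion is a version of the inequality of Crandall–Liggett [5] and Kobayashi [9]. The new step is an explicit supersolution, suggested by the random walk in [4] and the reflection principle.

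## 2. Preliminaries

We use the following standard facts [14]. Each $J_r:K\to D(A)$ is nonexpansive and has fixed point set $A^{-1}0$. Moreover,
$$\frac{x-J_rx}{r}\in AJ_rx\quad(x\in K),\qquad \|x-J_rx\|\le r\|u\|\quad(u\in Ax).$$
If $T:E\to E$ is nonexpansive, then $I-T$ is m-accretive. If $E$ is smooth, $\nabla(x)\in E^*$ denotes the derivative of the norm at $x\ne0$, and accretivity gives $\langle u-v,\nabla(x-y)\rangle\ge0$ for $u\in Ax$, $v\in Ay$, $x\neq y$.

The space $E$ satisfies *Opial's condition* if $z_n\rightharpoonup z\ne w$ implies $\limsup\|z_n-z\|<\limsup\|z_n-w\|$. Its norm is *uniformly Gâteaux differentiable* if, for each $h$, the limit $\lim_{t\to0}(\|x+th\|-\|x\|)/t$ exists uniformly for $\|x\|=1$.

Put
$$\lambda_n=1-\alpha_n,\qquad y_n=J_{r_n}x_n,\qquad \Delta=2\operatorname{dist}(x_1,A^{-1}0).$$
With $y_0=x_1$ and $\lambda_0=1$, induction gives the convex combination
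$$x_n=\sum_{k=0}^{n-1}\pi_{nk}y_k,\qquad \pi_{nk}=\lambda_k\prod_{k<j<n}\alpha_j.\tag{2.1}$$

**Lemma 2.1.** *For $p\in A^{-1}0$, the sequence $\|x_n-p\|$ is nonincreasing, with limit $\Lambda(p)$, say. Also $\|y_n-x_1\|\le\Delta$ and $\|y_n-J_1y_n\|\le\Delta/r_n$. If $\sup\alpha_n<1$, then $\|y_n-p\|\to\Lambda(p)$.*

*Proof.* We have
$$0\le\lambda_n(\|x_n-p\|-\|y_n-p\|)\le\|x_n-p\|-\|x_{n+1}-p\|.$$
This gives the first and last assertions, and shows that $\|y_n-x_1\|$ and $\|y_n-x_n\|$ are at most $\Delta$. Finally, $\|y_n-J_1y_n\|\le\|x_n-y_n\|/r_n$. □

The next lemma is Opial's argument [11].

**Lemma 2.2.** *Let $E$ be reflexive with Opial's condition, and let $\sup\alpha_n<1$. All sequences $z_k\in\{x_{n_k},y_{n_k}\}$ with $n_k\to\infty$ and $\|z_k-J_1z_k\|\to0$ converge weakly to one and the same zero of $A$.*

*Proof.* Suppose that $z_k\rightharpoonup p$ along a subsequence. Along it, $\limsup\|z_k-J_1p\|\le\limsup\|z_k-p\|$, so $J_1p=p$. Two distinct points $p,q$ obtained in this way would satisfy $\Lambda(p)<\Lambda(q)<\Lambda(p)$. □

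The following facts go back to Šmulian and to Gossez and Lami Dozo [7].

**Lemma 2.3.** *Let the norm of $E$ be uniformly Gâteaux differentiable, and let $\|z_n\|\to\Lambda>0$.*

(i) *If $\|\phi_n\|\le1$ and $\langle z_n,\phi_n\rangle\to\Lambda$, then $\nabla(z_n)-\phi_n\overset{*}{\rightharpoonup}0$.*

(ii) *If $E$ satisfies Opial's condition and $z_n\rightharpoonup0$, then $\nabla(z_n)\overset{*}{\rightharpoonup}0$.*

*Proof.* Put $\phi_n=0$ in case (ii). In both cases, for all $h\in E$ and $t\in\mathbb R$,
$$\liminf_n\big(\|z_n+th\|-\|z_n\|-t\langle h,\phi_n\rangle\big)\ge0.$$
Insert $\|z_n+th\|=\|z_n\|+t\langle h,\nabla(z_n)\rangle+o(t)$, which holds uniformly for large $n$, and let $t\to0$ from either side. □

## 3. Asymptotic regularity theorems

We shall compare (1.1) with the same iteration for the rotation generator $z\mapsto-\mathrm i\omega z$ on $\mathbb C$. For $\omega\in\mathbb R$, let $X_1=Y_0=1$ and
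$$Y_n=\frac{X_n}{1-\mathrm ir_n\omega},\qquad X_{n+1}=\alpha_nX_n+\lambda_nY_n=X_n\frac{1-\mathrm i\alpha_nr_n\omega}{1-\mathrm ir_n\omega}.$$
Then $X_n=\sum_{k<n}\pi_{nk}Y_k$, and
$$1\ge|X_{n+1}|^2\ge|Y_n|^2\ge\prod_{k\le n}(1+r_k^2\omega^2)^{-1}\ge e^{-\sigma_n^2\omega^2}.\tag{3.1}$$

**Theorem 3.1.** *Let $E$ be any Banach space, $\{\alpha_n\}\subset[0,1)$ and $\{r_n\}\subset(0,\infty)$. Put $c_1=s_1=0$ and*
$$c_n=\max_{1\le k<n}\frac{2\alpha_kr_k}{1-\alpha_k},\qquad s_n^2=\sum_{k=1}^{n-1}(1-\alpha_k^2)r_k^2\qquad(n\ge2).$$
*Then, for all $n\ge1$ and $r>0$,*
$$\|x_n-J_rx_n\|\le\Delta\,\frac{r+c_n}{r+\sqrt{c_n^2+s_n^2}}.\tag{3.2}$$

*Proof.* Fix $n$ and $c>c_n$. Since $x_n$, $c_n$ and $s_n$ do not depend on $r_n$, we may assume $r_n=r$. For a function $\varphi$ on $\{0,\dots,n\}^2$ and $1\le m,l\le n$, define
$$L\varphi(m,l)=\frac1{r_m}\Big(\varphi(m,l)-\sum_{k<m}\pi_{mk}\varphi(k,l)\Big)+\frac1{r_l}\Big(\varphi(m,l)-\sum_{k<l}\pi_{lk}\varphi(m,k)\Big).$$

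*Step 1. The distances form a subsolution.* Let $d(m,l)=\|y_m-y_l\|$. Accretivity, applied at $y_m,y_l$ with $t=r_mr_l/(r_m+r_l)$, gives
$$\|y_m-y_l\|\le\Big\|\frac{r_l}{r_m+r_l}(x_m-y_l)+\frac{r_m}{r_m+r_l}(y_m-x_l)\Big\|.$$
By (2.1) and the triangle inequality, $Ld\le0$.

*Step 2. An exact solution.* Define
$$g(m,l)=\frac1\pi\int_{\mathbb R}\operatorname{Im}\Big(\frac{Y_m\overline{Y_l}}{1-\mathrm ic\omega}\Big)\frac{d\omega}{\omega}.$$
The function in parentheses is rational, has no real poles, equals $1$ at $0$, and is $O(|\omega|^{-1})$ at infinity. So the integral converges absolutely. Since $(Y_m-X_m)/r_m=\mathrm i\omega Y_m$, the function $(m,l)\mapsto Y_m\overline{Y_l}$ is annihilated by $L$. Hence $Lg=0$.

For $l=0$, all poles of the function in parentheses lie in the lower half-plane. Integration over an upper half-disc indented at $0$ gives $g(m,0)=1$.

For $l\ge1$, put
$$Q_l=\frac1\pi\int_{\mathbb R}\frac{|Y_l|^2}{1+c^2\omega^2}\,d\omega>0.$$
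Using $X_l\overline{Y_l}-Y_l\overline{X_l}=-2\mathrm ir_l\omega|Y_l|^2$, we find
$$g(l,l)=cQ_l,\qquad\sum_{k<l}\pi_{lk}\big(g(k,l)-g(l,k)\big)=-2r_lQ_l.\tag{3.3}$$

*Step 3. Reflection in the diagonal.* Let $G(m,l)=G(l,m)=g(m,l)$ for $m>l$, and let $G(l,l)=0$. Fix $n\ge m>l\ge1$ and put $\kappa=\prod_{l<j<m}\alpha_j$. Then $\pi_{ml}=\kappa\lambda_l$, and $\pi_{mk}=\kappa\alpha_l\pi_{lk}$ for $k<l$. From $Lg=0$ and (3.3),
$$LG(m,l)=\frac1{r_m}\sum_{k\le l}\pi_{mk}\big(g(k,l)-G(k,l)\big)=\frac{\kappa Q_l}{r_m}(\lambda_lc-2\alpha_lr_l)\ge0.$$

We claim that $d\le\Delta G$, and argue by induction on $m+l$. By symmetry, assume $m\ge l$. The claim is trivial for $m=l$, and follows from Lemma 2.1 for $m>l=0$. For $m>l\ge1$, we have $L(d-\Delta G)(m,l)\le0$. This bounds $(d-\Delta G)(m,l)$ by a convex combination of values of $d-\Delta G$ at pairs with smaller sum. The claim follows.

*Step 4. The estimate.* By (2.1) and the claim,
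$$\|x_n-y_n\|\le\Delta\sum_{k<n}\pi_{nk}g(n,k)=\frac\Delta\pi\int_{\mathbb R}\frac{(r+c)|X_n|^2}{(1+r^2\omega^2)(1+c^2\omega^2)}\,d\omega.$$
Since $\alpha_kr_k\le c$ for $k<n$,
$$|X_n|^{-2}=\prod_{k=1}^{n-1}\Big(1+\frac{(1-\alpha_k^2)r_k^2\omega^2}{1+\alpha_k^2r_k^2\omega^2}\Big)\ge1+\frac{s_n^2\omega^2}{1+c^2\omega^2}.$$
Thus $|X_n|^2/(1+c^2\omega^2)\le1/(1+b^2\omega^2)$, where $b=\sqrt{c^2+s_n^2}$. Now use
$$\frac1\pi\int_{\mathbb R}\frac{d\omega}{(1+r^2\omega^2)(1+b^2\omega^2)}=\frac1{r+b}$$
and let $c\downarrow c_n$. □

A single operator detects every failure of (F). Let $\Omega=[0,1]\times\{\zeta\in\mathbb C:|\zeta|\le1\}$, and give the real space $E_0=C([0,1],\mathbb C)\times C(\Omega,\mathbb R)$ the maximum norm. Define
$$(\Phi f)(\omega,\zeta)=|f(\omega)-\zeta|,\qquad A_0(f,h)=(-\mathrm i\omega f,\ h-\Phi f).$$
The mapping $\Phi$ is nonexpansive, $A_0$ is $2$-Lipschitz, and $(0,\Phi0)$ is a zero of $A_0$. For each $r>0$, the mapping $I+rA_0$ has the everywhere defined nonexpansive inverse
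$$(f,h)\mapsto\Big(\tilde f,\ \frac{h+r\Phi\tilde f}{1+r}\Big),\qquad\tilde f=\frac f{1-\mathrm ir\omega}.$$
So $A_0$ is m-accretive.

**Theorem 3.2.** *Let $\sup\alpha_n<1$. The following are equivalent.*

(i) *Condition (F) holds.*

(ii) *The sequence (1.1) is asymptotically regular for all $E$, $A$, $K$ and $x_1$.*

(iii) *For $A=A_0$ and $x_1=(1,0)$, we have $\|x_n-J_1x_n\|\to0$.*

*Proof.* Under (F), $\sigma_n\to\infty$ and hence $\max_{k\le n}\alpha_kr_k=o(\sigma_n)$. Thus $c_{n+1}=o(\sigma_n)$, while $s_{n+1}^2\ge(1-\sup_k\alpha_k^2)\sigma_n^2$. So (i) implies (ii) by Theorem 3.1. Clearly (ii) implies (iii).

For the data in (iii), put $\varepsilon_n=\|A_0x_n\|$. Since $A_0J_1x_n=x_n-J_1x_n$ and $A_0$ is $2$-Lipschitz,
$$\varepsilon_n\le3\|x_n-J_1x_n\|.$$
Also $\|A_0y_n\|=\|x_n-y_n\|/r_n\le\varepsilon_n$. The first components of $x_n$ and $y_n$ are $X_n$ and $Y_n$. Their second components therefore lie within $\varepsilon_n$ of $\Phi X_n$ and $\Phi Y_n$, respectively. By (1.1),
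$$\|\alpha_n\Phi X_n+\lambda_n\Phi Y_n-\Phi X_{n+1}\|\le\varepsilon_n+\varepsilon_{n+1}.$$
Evaluation at $(\omega,X_{n+1}(\omega))\in\Omega$ gives
$$\varepsilon_n+\varepsilon_{n+1}\ge2\alpha_n\lambda_n|X_n(\omega)-Y_n(\omega)|=2\alpha_n\lambda_nr_n\omega|Y_n(\omega)|.$$
In addition, $\varepsilon_{n+1}\ge\omega|X_{n+1}(\omega)|$. Taking $\omega=1/\max\{1,\sigma_n\}$ and using (3.1), we obtain
$$\|x_n-J_1x_n\|+\|x_{n+1}-J_1x_{n+1}\|\ge\frac{\max\{1,2\alpha_n\lambda_nr_n\}}{3\sqrt e\,\max\{1,\sigma_n\}}.\tag{3.4}$$
Since $\inf\lambda_n>0$, this shows that (iii) implies (i). □

Condition (a) implies (F) because $r_n\le\sigma_n$. Condition (b) implies (F) because $r_n/r_{n+1}\to1$ forces $\liminf\sigma_n^2/r_n^2\ge N$ for every $N$. Thus Theorem 3.2 contains [15, Theorem 3.1 (ii), (iii)]. It also leads to the best possible power rate.

**Corollary 3.3.** *Let $0<\inf\alpha_n\le\sup\alpha_n<1$. If $0<\inf r_n\le\sup r_n<\infty$, then $\|x_n-J_1x_n\|=O(n^{-1/2})$ in every Banach space. For $A_0$ and $x_1=(1,0)$, every choice of $\{r_n\}$ gives $\sum\|x_n-J_1x_n\|^2=\infty$.*

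*Proof.* The first assertion follows from (3.2). The second follows from (3.4): this is immediate if $\sigma_n$ is bounded, and otherwise $\sum r_n^2/\sigma_n^2=\infty$ by the Abel–Dini theorem. □

## 4. Weak convergence theorems

**Theorem 4.1.** *Let $E$ be reflexive with Opial's condition, and let $\sup\alpha_n<1$. Then (1.1) converges weakly to a zero of $A$ in each of the following cases:*

(i) *condition (F) holds;*

(ii) *$r_n\to\infty$;*

(iii) *$\inf r_n>0$ and the norm of $E$ is uniformly Gâteaux differentiable.*

*Proof.* Case (i) follows from Theorem 3.2 and Lemma 2.2. In case (ii), Lemmas 2.1 and 2.2 show that $y_n\rightharpoonup p\in A^{-1}0$. Since $\pi_{nk}\to0$ for each fixed $k$, (2.1) gives $x_n\rightharpoonup p$.

For (iii), put $\varepsilon_n=\min\{\|x_n-J_1x_n\|,\|y_n-J_1y_n\|\}$. We claim that for each $\varepsilon>0$ there is $N$ such that
$$\min_{m\le n\le m+N}\varepsilon_n\le\varepsilon\qquad\text{for all }m.\tag{4.1}$$
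If $r_n>\Delta/\varepsilon$ for some $n$ in this range, use Lemma 2.1. Otherwise, apply Theorem 3.1 to the iteration started at $x_m$. It gives $\varepsilon_{m+N}\le C/\sqrt N$, with $C$ independent of $m$ and $N$. This proves (4.1).

In particular, sequences as in Lemma 2.2 exist. Let $p$ be their weak limit. We may assume $\Lambda(p)>0$. For large $n$, put $\psi_n=\nabla(x_n-p)$ and $\phi_n=\nabla(y_n-p)$. Accretivity gives $\langle x_n-y_n,\phi_n\rangle\ge0$. Hence both $\langle x_n-p,\phi_n\rangle$ and $\langle x_{n+1}-p,\phi_n\rangle$ tend to $\Lambda(p)$. By Lemma 2.3(i),
$$\psi_n-\phi_n\overset{*}{\rightharpoonup}0,\qquad\psi_{n+1}-\phi_n\overset{*}{\rightharpoonup}0.$$

Fix $h\in E$ and let $\theta_n=\langle h,\psi_n\rangle$. Then $\theta_{n+1}-\theta_n\to0$. By Lemmas 2.2 and 2.3(ii), $\theta_{n_k}\to0$ whenever $n_k\to\infty$ and $\varepsilon_{n_k}\to0$. So for each $\gamma>0$ there is $\varepsilon>0$ such that $|\theta_n|\le\gamma$ for all large $n$ with $\varepsilon_n\le\varepsilon$. By (4.1), $\limsup|\theta_n|\le\gamma$. Thus $\psi_n\overset{*}{\rightharpoonup}0$.

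Finally, if $x_{n_k}\rightharpoonup z$, then
$$\|x_{n_k}-z\|\ge\|x_{n_k}-p\|+\langle p-z,\psi_{n_k}\rangle\to\Lambda(p).$$
Opial's condition forces $z=p$. □

Case (ii) shows that (F) is not necessary for weak convergence, and we do not claim an exact criterion in this setting. However, the smoothness assumption in (iii) cannot be omitted.

**Theorem 4.2.** *There exist a Banach space $E$ isomorphic to $\ell^2$ and satisfying Opial's condition, a nonexpansive mapping $T:E\to E$ with $T0=0$, a point $x_1$, and numbers $r_n\ge1$ such that, for $A=I-T$, the sequence*
$$x_{n+1}=\tfrac12x_n+\tfrac12J_{r_n}x_n$$
*does not converge weakly.*

The space will be a sum $H\oplus_1B$. Long steps will empty $H$ and produce an average of three approximate zeros in $B$. This average is not itself an approximate zero, and a step of length $1$ from it will return a fixed amount of mass to $H$. We prepare the proof with two lemmas.

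Let $H$ consist of the real sequences $h=(h_j)_{j\ge0}$ with $[h]^2:=\sum_{j\ge1}4^jh_j^2<\infty$. It is a Hilbert space under $(h_0^2+[h]^2)^{1/2}$, and it embeds compactly in $\ell^1$. We give it the equivalent norm
$$\|h\|=\tfrac12\|h\|_1+\tfrac12\max\{\|h\|_1,[h]\}.$$
Let $\delta=(1,0,0,\dots)$, so that $\|\delta\|=1$. Define
$$f(h)=\sum_{j\ge0}h_j,\qquad\mu(h)=\frac12\sum_{j\ge0}\operatorname{sgn}(h_j)\big(|h_j|-16^{-j}\big)^+,$$
$$Uh=\tfrac18(0,h_0,h_1,\dots),\qquad Sh=Uh+\big(\tfrac78f(h)-\mu(h)\big)\delta.$$
Note that $f(Sh)=f(h)-\mu(h)$.

**Lemma 4.3.** (i) *$H$ satisfies Opial's condition.*

(ii) *$\|Sh-Sh'\|+|\mu(h)-\mu(h')|\le\|h-h'\|$ for all $h,h'\in H$.*

(iii) *For $h\in H$, the solution $h^r$ of $(1+r)h^r=h+rSh^r$ satisfies $h^r\to0$ and $r\mu(h^r)\to f(h)$ as $r\to\infty$.*

*Proof.* (i) If $h^n\rightharpoonup0$, then $\|h^n\|_1\to0$. Hence $\|h^n\|=\frac12[h^n]+o(1)$, whereas $\|h^n-h\|\ge\frac12\|h\|_1+\frac12[h^n]+o(1)$.

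(ii) Put $z=h-h'$. We can write $\mu(h)-\mu(h')=\sum t_jz_j$ with $0\le t_j\le\frac12$. Consequently,
$$\|Sh-Sh'\|_1+|\mu(h)-\mu(h')|\le\sum_j\big(\tfrac18+(\tfrac78-t_j)+t_j\big)|z_j|=\|z\|_1,$$
$$[Sh-Sh']+|\mu(h)-\mu(h')|\le\tfrac14(z_0^2+[z]^2)^{1/2}+\tfrac12\|z\|_1\le\max\{\|z\|_1,[z]\}.$$
These two inequalities give (ii).

(iii) Since $S$ is nonexpansive and $S0=0$, we have $\|h^r\|\le\|h\|$ and $h^r-Sh^r\to0$. Thus $(I-U)h^r=t_r\delta+o(1)$ with $t_r$ bounded. In the Hilbert norm, $U$ has norm $1/4$. So each sequence $r\to\infty$ has a subsequence along which $h^r$ converges to a fixed point $z$ of $S$. Such a point satisfies $z_j=8^{-j}z_0$ and $\mu(z)=0$. Hence $8^{-j}|z_0|\le16^{-j}$ for all $j$, and $z=0$. This proves $h^r\to0$. Applying $f$ to the equation gives $r\mu(h^r)=f(h)-f(h^r)\to f(h)$. □

Next, give $\mathbb R^4$ the norm $|(u,w_1,w_2,w_3)|=\max\{|u|,|w_1|+|w_2|+|w_3|\}$. Let $B$ be the space of square summable sequences $v=(v_k)_{k\ge0}$ in $\mathbb R^4$, with the Baernstein type norm
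$$\|v\|=\sup\Big(\sum_j\Big(\sum_{k\in I_j}|v_k|\Big)^2\Big)^{1/2}.$$
The supremum is over families of disjoint sets $I_j$ with at most three elements each. This norm is equivalent to the $\ell^2$ norm, and
$$\|v\|\ge\sum_{k\in I}|v_k|\qquad\text{whenever }I\text{ has at most three elements}.\tag{4.2}$$
For disjointly supported vectors, $\|v+v'\|^2\ge\|v\|^2+\|v'\|^2$. Approximating $v$ by finitely supported vectors, we deduce
$$\liminf\big(\|v^n-v\|^2-\|v^n\|^2\big)\ge\|v\|^2\qquad\text{if }v^n\rightharpoonup0.$$
So $B$ satisfies Opial's condition.

We call $v_k$ the $k$th *block* of $v$, and denote its first coordinate by $u_k(v)$. For $a\in\mathbb R^4$, let $\iota_k(a)\in B$ have $k$th block $a$ and all other blocks zero. Put
$$Z=\mathbb R\oplus_1B,\qquad\rho_k=100+2^{-k},\qquad(\eta_1,\eta_2,\eta_3,\eta_4)=(32,24,16,1).$$
For $k\ge1$, define four points of $Z$:
$$b_1^k=(0,\iota_k(\rho_k,32,0,0)),\qquad b_2^k=(0,\iota_k(\rho_k,0,24,0)),$$
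$$b_3^k=(0,\iota_k(\rho_k,0,0,16)),\qquad b_4^k=(1,\iota_k(\rho_{k+1}-2,0,0,0)).$$
Thus $\|b_i^k\|=\rho_k$ for $i\le3$, and $\|b_4^k\|=\rho_{k+1}-1$.

**Lemma 4.4.** *Let $P_i^k\subset Z$, for $k\ge1$ and $1\le i\le4$, be nonempty finite sets. Suppose that all $\xi\in P_i^k$ and $\xi'\in P_j^l$ satisfy*

(E1) *$\|\xi\|>\|b_i^k\|$;*

(E2) *$\|\xi-\xi'\|>\|b_i^k\|+\|b_j^l\|$ if $k\ne l$;*

(E3) *$\|\xi-\xi'\|>\eta_i+\eta_j$ if $k=l$ and $i\ne j$.*

*Then there is a nonexpansive $\Theta:Z\to Z$ with $\Theta0=0$ and $\Theta=b_i^k$ on each $P_i^k$.*

*Proof.* Fix $k$. Define the following nonexpansive real functions on $Z$:
$$d_i=\operatorname{dist}(\cdot,P_i^k),\qquad w_i=(\eta_i-d_i)^+,$$
$$u=\max\Big\{0,\ \rho_k-\min_{i\le3}d_i,\ \rho_{k+1}-1-\max\{d_4,1\}\Big\}.$$
Let $\Theta_k=(w_4,\iota_k(u,w_1,w_2,w_3))$.

By (E3), the four closed sets $\{d_i\le\eta_i\}$ are disjoint. Near a point with $d_4>1$, the function $w_4$ and at least two of $w_1,w_2,w_3$ vanish, so $\Theta_k$ is nonexpansive there. Near a point with $d_4\le1$, we have $d_i>\eta_i\ge16$ for $i\le3$, and therefore
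$$\Theta_k=\big((1-d_4)^+,\ \iota_k(\rho_{k+1}-1-\max\{d_4,1\},0,0,0)\big).$$
This is a nonexpansive function of $d_4$. So $\Theta_k$ is locally nonexpansive, and hence nonexpansive on $Z$. The formulas also show that $\Theta_k=b_i^k$ on $P_i^k$.

The mapping $\Theta_k$ vanishes outside the open set $O_k=\bigcup_i\{d_i<\|b_i^k\|\}$. By (E1) and (E2), the sets $O_k$ are disjoint and omit $0$. Put $\Theta=\sum_k\Theta_k$. If $\xi\in O_k$ and $\xi'\in O_l$ with $k\ne l$, then by connectedness the segment $[\xi,\xi']$ contains a point $\zeta$ lying in none of these sets. Hence
$$\|\Theta\xi-\Theta\xi'\|\le\|\Theta_k\xi\|+\|\Theta_l\xi'\|\le\|\xi-\zeta\|+\|\zeta-\xi'\|=\|\xi-\xi'\|.$$
At any other pair of points, $\Theta$ agrees with a single $\Theta_k$. □

*Proof of Theorem 4.2.* Let $E=H\oplus_1B$, which is isomorphic to $\ell^2$. It inherits Opial's condition from $H$ and $B$, as one sees by passing to subsequences along which the component norms converge. We construct the orbit first and the mapping afterwards.

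*Step 1. Prescribed steps.* Given $x=(h,v)\in E$, a *target* $b=(\beta,a)\in Z$, and $r\ge1$, let $y=(\tilde h,\tilde v)$ be the unique solution of
$$(1+r)y=x+r(S\tilde h+\beta\delta,\ a).\tag{4.3}$$
It depends continuously on $x$. The new iterate is $(x+y)/2$, and we call $\xi=(\mu(\tilde h),\tilde v)\in Z$ the *record* of the step. If $\beta=0$, Lemma 4.3(iii) gives
$$y\to(0,a),\qquad\xi\to b,\qquad r(\xi-b)\to(f(h),v-a)\qquad(r\to\infty).\tag{4.4}$$

We proceed in stages $k=1,2,\dots$. Stage $k$ consists of finitely many steps with target $b_1^k$, followed by one step with each of $b_2^k$, $b_3^k$ and $b_4^k$. Let $P_i^k$ be the set of records of the steps with target $b_i^k$. During stage $k$, all blocks with index greater than $k$ will be zero. Put
$$F_k(t,v)=t+u_{k-1}(v)+u_k(v),\qquad M_k(h,v)=F_k(f(h),v).$$
We shall ensure (E2), (E3) and
$$F_k(\xi)>\|b_i^k\|\qquad(\xi\in P_i^k).\tag{4.5}$$
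By (4.2), condition (4.5) implies (E1). We shall also ensure that the iterate at the start of stage $k$ has $M_k>\rho_k$. This holds for $k=1$ with $x_1=(0,\iota_0(\rho_0,0,0,0))$.

Suppose that the stages before $k$ have been constructed. If $l<k$, $\xi'\in P_j^l$, and $\zeta\in Z$ has the form $(0,\iota_k(a))$, then (4.2) and (4.5) give
$$\|\xi'-\zeta\|\ge F_l(\xi')+\|\zeta\|>\|b_j^l\|+\|\zeta\|.\tag{4.6}$$

*Step 2. The last step of stage $k$.* Consider the step with $r=1$ and target $b_4^k$ from the point
$$\bar x=(0,\iota_k(\rho_k,8,6,8)).$$
Let $\bar h=\frac{15}{16}(16^{-j})_{j\ge0}$. Then $f(\bar h)=1$, $\mu(\bar h)=0$ and $2\bar h=S\bar h+\delta$. So the solution of (4.3) and its record are
$$\bar y=(\bar h,\iota_k(\tau,4,3,4)),\qquad\bar\xi=(0,\iota_k(\tau,4,3,4)),\qquad\tau=\tfrac12(\rho_k+\rho_{k+1})-1.$$
We have
$$F_k(\bar\xi)=\|\bar\xi\|=\tau>\|b_4^k\|,\qquad\|\bar\xi-b_i^k\|\ge\eta_i+3\quad(i\le3).$$
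Regard $f$ as a functional on $E$ through the first component. The new iterate $(\bar x+\bar y)/2$ has $f=\frac12$ and $M_{k+1}=\frac34\rho_k+\frac14\rho_{k+1}>\rho_{k+1}$.

By continuity and (4.6), there is an open neighbourhood $W\subset\{f<\frac18\}$ of $\bar x$ such that this step, taken from any point of $W$, has the following properties:

- Its record $\xi$ satisfies (4.5), and satisfies (E2) against all records of earlier stages.
- We have $\|\xi-b_i^k\|>\eta_i+2$ for $i\le3$.
- Its new iterate has $f>\frac38$ and $M_{k+1}>\rho_{k+1}$.

*Step 3. The long steps of stage $k$.* In the limit $r\to\infty$, a step with target $(0,a)$ replaces $x$ by $(x+(0,a))/2$. Take $N$ such limiting steps with target $b_1^k$, then one with $b_2^k$ and one with $b_3^k$. The resulting point tends to $\bar x$ as $N\to\infty$. Fix $N\ge5$ for which it lies in $W$.

Now take the corresponding $N+2$ actual steps, choosing each $r\ge1$ in turn sufficiently large. By (4.4), we can arrange that the last iterate lies in $W$ and that each record lies within distance $1$ of its target. By (4.6), we can arrange (E2) as well. Moreover, at an iterate $x$ with $M_k(x)>\rho_k$, (4.4) gives
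$$r(F_k(\xi)-\rho_k)\to M_k(x)-\rho_k>0,\qquad M_k\Big(\frac{x+y}2\Big)\to\frac{M_k(x)+\rho_k}2>\rho_k.$$
So we can also secure (4.5) and preserve $M_k>\rho_k$.

It remains to arrange (E3) for $i<j\le3$. Since later records can be made arbitrarily close to their targets, it suffices to verify
$$\|\xi-b_j^k\|>\eta_i+\eta_j\qquad(\xi\in P_i^k,\ i<j\le3).\tag{4.7}$$
A record $\xi=(t,v)\in P_1^k$ has $v_k=\theta(\rho_k,32,0,0)$ with $0\le\theta<1$. By (4.5), $t+u_{k-1}(v)>(1-\theta)\rho_k$. Hence, for $j=2,3$,
$$\|\xi-b_j^k\|>(1-\theta)\rho_k+32\theta+\eta_j\ge32+\eta_j.$$
After the first $N$ steps, the $k$th block of the iterate is $\theta'(\rho_k,32,0,0)$ with $\theta'\ge1-(3/4)^N>3/4$. The next record $\xi\in P_2^k$ therefore satisfies
$$\|\xi-b_3^k\|\ge\frac{32\theta'+24r}{1+r}+16>24+16.$$
This proves (4.7).

We finish the stage with the step described in Step 2. Its record satisfies (E3), because it has distance greater than $\eta_i+2$ from $b_i^k$, while $P_i^k$ lies within distance $1$ of $b_i^k$. The induction is complete.

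*Step 4. The mapping.* Take $\Theta$ from Lemma 4.4 and define
$$T(h,v)=(Sh+\beta\delta,\ a),\qquad\text{where }(\beta,a)=\Theta(\mu(h),v).$$
Then $T0=0$. By Lemma 4.3(ii),
$$\|T(h,v)-T(h',v')\|\le\|Sh-Sh'\|+|\mu(h)-\mu(h')|+\|v-v'\|\le\|h-h'\|+\|v-v'\|.$$
Since $\Theta$ sends each record to its target, (4.3) reads $(1+r)y=x+rTy$ at every step. That is, $y=J_rx$ for $A=I-T$. The constructed sequence is therefore (1.1) with $\alpha_n=1/2$.

In every stage, the bounded linear functional $f$ is less than $\frac18$ before the last step and greater than $\frac38$ after it. Hence $\{x_n\}$ does not converge weakly. □

## 5. Strong convergence theorem

For compact $K$, long steps do no harm. The next theorem replaces both (a) and (b) in [15, Theorem 4.1] by the exact condition, and removes uniform convexity from [15, Theorem 4.3].

**Theorem 5.1.** *Let $\sup\alpha_n<1$. The sequence (1.1) converges strongly to a zero of $A$ for all $E$, $A$, compact $K$ and $x_1\in K$ if and only if $\sum r_n^2=\infty$.*

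*Proof.* Let $K$ be compact and $\sum r_n^2=\infty$. If $\{r_n\}$ is bounded, then (F) holds. By Theorem 3.2, a cluster point $p$ of $\{x_n\}$ is a zero of $A$, and $\Lambda(p)=0$.

If $\{r_n\}$ is unbounded, choose a subsequence with $r_{n_k}\to\infty$ and $y_{n_k}\to p$. Lemma 2.1 gives $J_1p=p$ and $\Lambda(p)=\lim\|y_{n_k}-p\|=0$. In both cases, $x_n\to p$.

For the converse we use the classical rotation example. Let $K=D(A)$ be the closed unit disc in $\mathbb C$, let $Az=-\mathrm iz$, and take $x_1=1$. The standing assumptions hold, $A^{-1}0=\{0\}$, and $x_n=X_n(1)$. If $\sum r_n^2<\infty$, then (3.1) gives $|x_n|^2\ge\exp(-\sum_kr_k^2)>0$ for every $n$. □
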